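# Three Theorems on Transitivity and Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartwright's axioms for linear deterministic systems require that causal laws be closed under substitution, and her first theorem says that the laws are just the true equations that are invariant under intervention. I ask which equations substitution actually generates, in finite acyclic linear systems with one basic law per effect and freely varying exogenous quantities. First, all of them are invariant exactly when no two endogenous quantities are joined by more than one directed path. In epistemically convenient systems her axioms can be satisfied exactly when there are at most two such paths, of equal weight if there are two. So her theorem fails as stated. Second, invariance is the narrowest standard of correctness that admits the basic laws and is unaffected by inserting or eliminating mediators that an equation does not mention. Any such standard that is also closed under substitution admits every true equation that cites no descendant of its effect. Third, when uniqueness of coefficients is not imposed, deciding whether substitution generates a given equation is PSPACE-complete, whereas invariance can be checked in polynomial time.

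## 1. Introduction.

### 1.1. The Question.

If one law gives $y$ in terms of $q$, and another gives $q$ in terms of its causes, it seems harmless to put the second into the first and call the result a law. Cartwright (2003) adopts this as an axiom, *numerical transitivity*. It is what lets her recognize many correct equations for one effect, where a structural model in the style of Pearl (2000) singles out one. Her first theorem then offers a test: a true equation is causally correct if and only if it survives interventions on its right-hand-side quantities.

But which equations does the axiom produce? I describe them all, and use the description to answer three questions.

1. *When do transitivity and invariance agree?* Theorem 1 gives the exact condition, with no assumption that coefficients are generic. It also determines which epistemically convenient systems can satisfy Cartwright's axioms at all.
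2. *Could we keep transitivity and give up the test?* By Theorem 2, we must then either let correctness depend on mediators that the equation does not mention, or count spurious relations as correct. The same theorem characterizes invariance by conditions that make no reference to intervention.
3. *Could some other simple criterion pick out the equations that transitivity generates?* By Theorem 3, no polynomial-time criterion does so for all systems, unless P = PSPACE.

The closest earlier discussion I know of is Kawalec's (2013). He argues that the passage from correctness to invariance fails for a class of cases once the notion of intervention is constrained. The failure shown here occurs with Cartwright's own interventions. There is also a literature on whether the relation "causes" is transitive (Eells and Sober 1983; Hitchcock 2001; Halpern 2016). My concern is with the transitivity of equations, and the trouble arises even when every influence is positive.

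The source of that trouble is that a quantity can be treated in one way along one path and in another way along a second. This pattern is familiar as the *recanting witness* in the theory of path-specific effects (Avin, Shpitser, and Pearl 2005; Shpitser and Tchetgen Tchetgen 2016), where it obstructs the identification of an effect from data. Here all coefficients are known, and the issue is which equations count as laws.

### 1.2. Systems and Their Laws.

A *system* is a finite set of real-valued quantities, divided into *exogenous* and *endogenous*. Each endogenous $v$ has one *basic law*

$$v \;\mathrm{c}{=}\; \sum_w b_{vw}\,w ,$$

where the sum may be empty. Draw an arrow $w\to v$ when $b_{vw}\ne0$. I assume that there are no cycles, so the quantities can be listed in a causal order. The exogenous quantities can take any combination of real values.

Paths are always directed. The *weight* $\operatorname{wt}(p)$ of a path is the product of the coefficients on its arrows, as in Wright (1934). The trivial path at a quantity has weight 1.

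An *equation for* an endogenous quantity $y$ has the form $y=\sum_v a_v v$, with $a_y=0$. Its *right-hand-side quantities* are those with $a_v\neq0$. It is *true* if it holds in every solution of the basic laws. Cartwright's axioms for a set of causal laws are, in brief:

- **A₁.** Laws are true.
- **A₂.** Causation is irreflexive and antisymmetric.
- **A₃** (*uniqueness*). Two laws for one effect with the same right-hand-side quantities have the same coefficients.
- **A₄** (*transitivity*). Replacing a right-hand-side quantity of a law by the right-hand side of a law for that quantity gives a law.
- **A₅.** Any two laws for one effect can be brought to a common form by such substitutions.
- **A₆.** All functional relations among the quantities follow from the laws.

By the *laws* of a system I mean the smallest set of equations that contains the basic laws and satisfies A₄, like terms being collected. Any set of equations that contains the basic laws and obeys her axioms must contain all of these. I do not assume A₃ unless I say so.

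A system is *convenient* if its exogenous quantities consist of one $u_v$ for each endogenous $v$, where $u_v$ occurs with coefficient 1 in the basic law for $v$ and in no other basic law. This is the triangular form of Cartwright's epistemically convenient systems.

## 2. Substitution, Uniqueness, and Invariance.

### 2.1. The First Definitions.

An *intervention* on a set of quantities gives them fixed values and removes their basic laws, if they have any. The other basic laws remain. A true equation is *invariant* if it remains true under every intervention on any set of its right-hand-side quantities.

Consider the convenient system

$$q\;\mathrm{c}{=}\;u_q,\qquad r\;\mathrm{c}{=}\;q+u_r,\qquad y\;\mathrm{c}{=}\;q+r+u_y. \tag{1}$$

Substituting for $q$ in the last law gives $y\;\mathrm{c}{=}\;u_q+r+u_y$. Substituting next for $r$ gives

$$y\;\mathrm{c}{=}\;q+u_q+u_r+u_y. \tag{2}$$

But if $q$ is set to $Q$, then $y=2Q+u_r+u_y$. So (2) fails whenever $Q\ne u_q$.

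Cartwright's test system for $q$ gives the same verdict. It discards certain derived laws, but it retains the basic laws for $r$ and $y$, and these fix the value of $y$. Nor does the derivation use the regrouping of terms that her footnote 2 forbids, since each step replaces the sole occurrence of a quantity. Her proof assumes that a quantity which has been substituted for is absent from the resulting law. It can, however, come back.

To see how far this goes we need two pieces of bookkeeping. Given an equation $E$ for $y$, define, from the last quantity to the first,

$$m_v=\delta_{vy}+\sum_{w\text{ endogenous}}b_{wv}t_w,\qquad t_v=m_v-a_v\quad(v\text{ endogenous}). \tag{3}$$

Here $\delta_{vy}$ is 1 if $v=y$ and 0 otherwise. One may think of $m_v$ as the weight that reaches $v$ as we trace $y$ backwards. Of this, $a_v$ stays at $v$ and $t_v$ is passed to its causes. I call the $t_v$ the *transfers* of $E$.

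> **Lemma 1.** $E$ is true iff $a_x=m_x$ for every exogenous $x$. Hence a true equation for $y$ is determined by its transfers. A true equation is invariant iff $a_vt_v=0$ for every endogenous $v$.

*Proof.* Put $\varepsilon_v=v-\sum_w b_{vw}w$. Comparing coefficients gives an identity of linear forms:

$$y-\sum_v a_vv=\sum_{v\text{ endogenous}}t_v\varepsilon_v+\sum_{x\text{ exogenous}}(m_x-a_x)x. \tag{4}$$

Without intervention all the $\varepsilon_v$ vanish and the exogenous quantities are arbitrary. This proves the first assertion, and the second follows from (3).

Under an intervention on a set $I$, the $\varepsilon_v$ with $v\notin I$ still vanish. Those with $v\in I$ can be given any values, by choosing the settings in causal order. So a true equation survives all interventions on $I$ iff $t_v=0$ for every endogenous $v\in I$. Q.E.D.

The proof shows that intervening singly and intervening in combination give the same test. In a convenient system, the coefficient of $u_v$ in a true equation is $t_v$. There the criterion says that no quantity may appear on the right together with its own exogenous cause, which is a form of Cartwright's open-back-path criterion (2003, Section 3.1).

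The second device describes derivations. The *tail* of a nontrivial path is what remains when its first quantity is deleted. A *tree for* $y$ is a set $P$ of paths from endogenous quantities to $y$ that contains the trivial path and is closed under taking tails. Its *boundary* $\partial P$ consists of the paths that are not in $P$ but whose tails are. Boundary paths may start at exogenous quantities. Let $E_P$ be the equation

$$y=\sum_{p\in\partial P}\operatorname{wt}(p)\cdot(\text{first quantity of }p).$$

> **Lemma 2.** The laws for $y$ are exactly the equations $E_P$. The transfer $t_v$ of $E_P$ is the total weight of the paths in $P$ that start at $v$. Every law is true, and every invariant equation is a law.

*Proof.* The trivial tree gives the basic law. Substituting $E_{P'}$ for $v$ in $E_P$ gives $E_{P''}$, where $P''$ is obtained by adding to $P$ every path that consists of a member of $P'$ followed by a member of $\partial P$ starting at $v$. So every law has the form $E_P$.

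For the converse, use induction along the causal order. For each parent $w$ of $y$, either the arrow $w\to y$ lies in $\partial P$, or the members of $P$ ending in that arrow yield, on deleting it, a tree $P_w$ for $w$. By induction each $E_{P_w}$ is a law. Substitute these into the basic law for $y$, taking the earliest parent first. A substitution for $w$ introduces only quantities earlier than $w$, so each parent still has its original coefficient when its turn comes. The result is $E_P$.

The nontrivial paths from $v$ in $P\cup\partial P$ are exactly those consisting of an arrow $v\to w$ followed by a member of $P$. So the stated total weights satisfy (3), and $a_x=m_x$ for exogenous $x$. They are therefore the transfers, and $E_P$ is true.

Finally, let $E$ be invariant, and let $S$ be the set of its endogenous right-hand-side quantities. For endogenous $v$ we have

$$t_v=0\ \text{ if } v\in S,\qquad t_v=m_v\ \text{ if } v\notin S. \tag{5}$$

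These conditions determine the transfers, through (3). They are also satisfied by $E_P$, where $P$ consists of the paths from endogenous quantities to $y$ that avoid $S$. Hence $E=E_P$. Q.E.D.

For these systems, then, the direction from invariance to correctness in Cartwright's theorem stands.

### 2.2. The First Theorem.

> **Theorem 1.**
>
> (a) In any system, all the laws for $y$ are invariant iff no endogenous quantity has more than one path to $y$.
>
> (b) The basic laws of a convenient system belong to some set of equations satisfying A₁–A₆ iff any two endogenous quantities are joined by at most two paths, of equal weight if there are two. In that case the laws of the system themselves satisfy A₁–A₆.

*Proof of (a).* If $v$ has at most one path to $y$, it cannot start both a member of $P$ and a member of $\partial P$. So $a_vt_v=0$ in every $E_P$. If this holds for all endogenous $v$, Lemma 1 gives invariance.

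Suppose instead that an endogenous $v$ has $k\ge2$ paths to $y$, with weights $\omega_1,\dots,\omega_k$ and total weight $T$. Each $\omega_i$ is nonzero. Some $\omega_i$ differs from $T$, since otherwise $T=kT$ and all the weights would vanish. Let $P$ consist of the $i$th path together with all paths to $y$ from descendants of $v$, including the trivial path. Then $t_v=\omega_i\ne0$ and $a_v=T-\omega_i\ne0$. So $E_P$ is not invariant. Q.E.D.

*Proof of (b).*

**Axioms → Path condition**

Call an endogenous quantity *bad* for $y$ if it has at least three paths to $y$, or two of unequal weight. An endogenous parent of a bad quantity is bad, since prefixing an arrow multiplies all the weights by the same nonzero number. So if any quantity is bad, there is a bad $v$ with no endogenous parent.

Let its paths to $y$ have weights $\omega_1,\dots,\omega_k$ and total weight $T$. For $J\subseteq\{1,\dots,k\}$, take the paths indexed by $J$ together with all paths to $y$ from the other endogenous quantities. None of the latter passes through $v$, so this is a tree. With $s_J=\sum_{i\in J}\omega_i$, its law is

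$$y\;\mathrm{c}{=}\;(T-s_J)\,v+s_J\,u_v+Z,$$

where $Z$ involves only the other exogenous quantities and does not depend on $J$.

All these laws with $s_J\notin\{0,T\}$ have the same right-hand-side quantities. If $J$ is such a set, so is its complement, and A₃ gives $s_J=T-s_J$. Thus every $s_J$ lies in $\{0,T/2,T\}$. In particular each $\omega_i$ is $T/2$ or $T$, and $T\ne0$. Since $k\ge2$ and the weights sum to $T$, there are exactly two of them and they are equal. This contradicts the choice of $v$.

**Path condition → Axioms**

The laws of any system satisfy all the axioms other than A₃. Lemma 2 gives A₁. It also gives A₂, because a law cites only ancestors of its effect. A₄ holds by definition. Repeated substitution turns any law for $y$ into the unique true equation for $y$ in exogenous quantities, which gives A₅. A₆ holds because every solution of the basic laws is possible.

For A₃, I show that the right-hand-side quantities of a law determine its transfers, working from last to first. The later transfers fix $m_v$. If $v$ is absent from the right, $t_v=m_v$. If $u_v$ is absent, $t_v=0$. If both are present, one path from $v$ lies in the tree and another in its boundary. These are the only two paths and they have equal weight, so $t_v=m_v/2$. Q.E.D.

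System (1) therefore satisfies all six axioms, and (2) is a counterexample to Cartwright's first theorem as stated. If the coefficient of $q$ in the basic law for $y$ is changed from 1 to 2, the axioms cannot be satisfied at all. Similarly, the four-equation example in her Section 3.2, with nonzero coefficients, is compatible with them only if $a_{41}=a_{42}a_{21}$.

Law (2) also affects her Theorem 2a, provided that exogenous quantities may be among the omitted causes, as they are in that example. Give $u_q$ and $u_y$ variances 1 and 2 and covariance $-1$, and let $u_r$ be independent of both. Then $\Psi=u_q+u_r+u_y$ is uncorrelated with $q$, and $q$ causes none of its terms. So $y=q+\Psi$ is a correct regression equation in her sense. Yet it predicts only half of the true first difference.

The gap between laws and invariant equations can be very wide. Take a convenient system with $n$ endogenous quantities and all forward arrows between them, the coefficients of these arrows being algebraically independent. Distinct trees then have distinct transfers. The number of laws for the $k$th quantity is therefore $N_k=\prod_{j<k}(1+N_j)$, and the sequence runs

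$$1,\ 2,\ 6,\ 42,\ 1806,\ 3263442,\ \dots$$

In particular $N_n\ge2^{2^{n-2}}$ for $n\geq 2$. By (5), at most $2^{n-1}$ of these laws are invariant.

## 3. Finer and Coarser Descriptions.

### 3.1. The Second Definitions.

One might respond by keeping transitivity and giving up both A₃ and the invariance test. But look again at (2), which does not mention $r$. If we describe the system without $r$, the basic law for $y$ becomes $y\;\mathrm{c}{=}\;2q+u_r+u_y$, and (2) is no longer derivable. Its status depends on whether we have given a name to a mediator. Relativity to a choice of variables has been debated for the relation "causes" (Strevens 2007; Woodward 2008). For equations we can say exactly what is involved in avoiding it.

To *eliminate* an endogenous quantity is to substitute its basic law into all the other basic laws and then delete it. If $M'$ comes from $M$ by eliminations, $M'$ is a *coarsening* of $M$, and $M$ is a *refinement* of $M'$. This is the usual marginalization of a structural model (see Rubenstein et al. 2017). It leaves the exogenous quantities unchanged, so a mediator inserted by refinement brings no new exogenous cause with it.

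> **Lemma 3.** An equation among the quantities of a coarsening has the same transfers at those quantities in both systems. It is true, or invariant, in one iff it is so in the other.

*Proof.* Suppose that $z$ is eliminated. Since $z\neq y$ and $a_z=0$, we have $t_z=\sum_wb_{wz}t_w$. Inserting this in (3) gives the same recursion with coefficients $b_{wv}+b_{wz}b_{zv}$, which are those of the coarsening. Apply Lemma 1, and repeat for further eliminations. Q.E.D.

A *standard of correctness* assigns to each system a set of equations, which it *admits*, including the basic laws. It is *transitive* if these sets are closed under substitution. It is *grain-independent* if, whenever $M'$ is a coarsening of $M$, an equation among the quantities of $M'$ is admitted in $M'$ iff it is admitted in $M$. A system is *positive* if all its coefficients $b_{vw}$ are nonnegative.

### 3.2. The Second Theorem.

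> **Theorem 2.**
>
> (a) Invariance is a grain-independent standard, and every grain-independent standard admits all invariant equations. It is the only grain-independent standard that admits nothing but laws.
>
> (b) A standard defined on all systems that is both transitive and grain-independent admits every true equation whose right-hand side contains no descendant of its effect.
>
> (c) Among standards defined on positive systems only, there is a smallest that is transitive and grain-independent. For each effect it admits exactly the convex combinations of the invariant equations, and the invariant equations are the extreme points of this set. In a convenient positive system it admits exactly the true equations with nonnegative coefficients.

*Proof of (a).* Basic laws are invariant, and Lemma 3 gives grain-independence. Given an equation $E$ for $y$ in $M$, let $M_E$ be obtained by eliminating every endogenous quantity other than $y$ and those on the right of $E$.

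> *Claim 1.* If $E$ is a law of $M_E$, it is the basic law for $y$ in $M_E$.

Write $E=E_P$ and suppose that $P$ is not trivial. Let $v$ be the last quantity other than $y$ that starts a member of $P$. Any path from $v$ in $P\cup\partial P$ has a tail in $P$ that starts later than $v$, and this tail must be trivial. So the only such path is the arrow $v\to y$, and it lies in $P$. Hence $a_v=0$, contrary to the construction of $M_E$. This proves the claim.

Now suppose that $E$ is invariant in $M$. It is then invariant in $M_E$, so it is a law there, and so it is basic there. Every grain-independent standard must admit it in $M$.

Conversely, suppose that a grain-independent standard admits only laws, and admits $E$ in $M$. It admits $E$ in $M_E$, where $E$ is therefore basic. So $E$ is invariant in $M_E$, and hence in $M$. Q.E.D.

*Proof of (b).* Let $E$ be such an equation for $y$. By (3), its transfers vanish at the descendants of $y$, and $t_y=1$. For every other endogenous $v$ with $t_v\ne0$, introduce two quantities

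$$v'\;\mathrm{c}{=}\;t_v\,v,\qquad v''\;\mathrm{c}{=}\;-t_v\,v,$$

and add $v'+v''$ to the basic law for $y$. This creates no cycle, and eliminating the new quantities restores the original system.

Let $P$ consist of the trivial path and all the paths $v'\to y$, $v''\to y$, and $v\to v'\to y$. Then $E_P$ mentions no new quantity, and its transfers at the old quantities are those of $E$. By Lemmas 1 and 3, $E_P=E$. Transitivity admits $E$ in the refinement, and grain-independence admits it in the original. Q.E.D.

*Proof of (c).* In each positive system, let $\Pi$ consist of the true equations with $a_v\ge0$ and $t_v\ge0$ for all endogenous $v$. For a convenient system this is the set described in the last sentence of (c).

Let $E\in\Pi$ be an equation for $y$. Backward induction in (3) gives $m_v=a_v=t_v=0$ for every endogenous $v\ne y$ that is not an ancestor of $y$. Hence $t_y=m_y=1$. Put $\theta_v=t_v/m_v$, or $\theta_v=0$ if $m_v=0$. Then $0\le\theta_v\le1$, and the transfers are determined by the recursion

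$$t_v=\theta_v\Big(\delta_{vy}+\sum_w b_{wv}t_w\Big). \tag{6}$$

*The equations for $y$ in $\Pi$ form the stated convex set.* They form a convex set because transfers are affine functions of coefficients. By (5) and positivity, this set contains the invariant equations.

For the converse I use the familiar device of writing a randomized policy as a mixture of deterministic ones (compare Derman 1970). Replace each $\theta_v$ in (6), independently, by 1 with probability $\theta_v$ and by 0 otherwise. Each outcome gives the transfers of an invariant equation. The choice at $v$ is independent of the later transfers, so the expected transfers satisfy (6). Thus $E$ is the mean of these invariant equations.

If an invariant equation is a proper mixture of two members of $\Pi$, both have $a_v=0$ wherever it does, and $t_v=0$ wherever it does. Both then satisfy the same conditions (5), and so equal it. The extreme points are therefore exactly the invariant equations.

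*$\Pi$ is a transitive, grain-independent standard.* It contains the basic laws. Suppose that $E'\in\Pi$ is substituted for $v$ in $E$. The forms $\varepsilon_w$ and the exogenous quantities are linearly independent, so (4) shows that the new transfers are $t_w+a_vt'_w$. The new coefficients are $a_w+a_va'_w$ for $w\neq v$, and zero at $v$. All are nonnegative. Grain-independence follows from Lemma 3, since the transfer $\sum_wb_{wz}t_w$ at an eliminated quantity is nonnegative whenever the other transfers are.

*Every transitive, grain-independent standard contains $\Pi$.* For each endogenous $v\ne y$ introduce

$$v'\;\mathrm{c}{=}\;\theta_v\,v,\qquad v''\;\mathrm{c}{=}\;(1-\theta_v)\,v,$$

and replace $v$ by $v'+v''$ on the right of every old basic law. This is a positive refinement. Let $P$ consist of the paths from endogenous quantities to $y$ that use none of the arrows $v\to v''$. No boundary path starts at a new quantity, and the transfers at the old quantities satisfy (6). So $E_P=E$, and the argument finishes as in (b). Q.E.D.

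To see the force of (b), let pressure $p$ drive both a barometer reading, $r\;\mathrm{c}{=}\;p+u_r$, and a storm, $s\;\mathrm{c}{=}\;p+u_s$. A transitive, grain-independent standard on all systems must admit $s=r-u_r+u_s$, which makes the barometer a cause of the storm. The proof uses cancelling paths. Part (c) shows that even when cancellation is excluded, coefficients lose their uniqueness. From $q\;\mathrm{c}{=}\;u_q$ and $y\;\mathrm{c}{=}\;q+u_y$ we must admit $y=\lambda q+(1-\lambda)u_q+u_y$ for every $\lambda$ between 0 and 1.

## 4. The Cost of Recognizing a Law.

### 4.1. The Third Definitions.

A last option is to keep transitivity, drop A₃, and suppose that nature supplies one privileged set of quantities. Correctness is then well defined, and we can ask how hard it is to recognize.

The *recognition problem* is to decide whether a given equation is a law of a given system, all coefficients being rational and written in binary. PSPACE is the class of problems decidable with polynomial memory. I use the following standard result (Stockmeyer and Meyer 1973). It is PSPACE-complete to decide the truth of a formula

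$$\mathsf Q_1x_1\cdots\mathsf Q_nx_n\;(C_1\wedge\dots\wedge C_k), \tag{7}$$

where each $\mathsf Q_i$ is $\forall$ or $\exists$, the $x_i$ are Boolean, and each $C_j$ is a disjunction of at most three literals.

Related membership problems have been studied for circuits over sets of natural numbers. With union and addition the problem is NP-complete, and with multiplication of sets as well it is PSPACE-complete (Yang 2001; McKenzie and Wagner 2007). Substitution provides neither arbitrary unions nor products of sets, so a separate argument is needed. The use of digits and slack terms below follows the usual reductions to subset sum.

### 4.2. The Third Theorem.

> **Theorem 3.** The recognition problem, for systems not required to satisfy A₃, is PSPACE-complete. It remains so for convenient systems with nonnegative integer coefficients and true equations with nonnegative integer coefficients. Invariance, by contrast, is decidable in polynomial time.

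The last assertion follows from (3) and Lemma 1.

**The upper bound**

Suppose that there are $n$ quantities. Let $\Delta$ be the product of the denominators of the $b_{vw}$, and let $\beta\ge1$ bound the $|b_{vw}|$. By Lemma 2, every coefficient of every law is a multiple of $1/\Delta$ with absolute value at most $(2\beta)^n$. Such numbers have polynomial length.

By the proof of that lemma, the right-hand sides of laws for $y$ are exactly the sums $\sum_wb_{yw}R_w$, where each $R_w$ is either $w$ or the right-hand side of a law for $w$. Run through all candidate tuples $(R_w)$ within the bounds just given, testing their members recursively. The recursion has depth at most $n$, and each level needs polynomial memory.

**The lower bound**

Given (7), I construct first a problem about words, then a weighted graph, and finally an equation.

A *complete word* is a sequence $\rho_1x_1\rho_2x_2\cdots\rho_nx_ns$ of length $L=2n+1$. Here $\rho_i$ is a function from $\{0,1\}$ to $\{0,1\}$, $x_i\in\{0,1\}$, and $s\in\{1,\dots,k+1\}$. A *word* is an initial segment of a complete word, possibly empty. Letters at different positions are regarded as different.

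Write $\circ_i$ for "and" if $\mathsf Q_i$ is $\forall$, and for "or" otherwise. A complete word is *admissible* if

1. $\rho_1(0)\circ_1\rho_1(1)=1$;
2. $\rho_i(x_i)=\rho_{i+1}(0)\circ_{i+1}\rho_{i+1}(1)$ for each $i<n$;
3. $\rho_n(x_n)=1$ iff $s=k+1$;
4. for each $j$, the clause $C_j$ is true if $s>j$ and false if $s=j$.

Each individual requirement concerns at most four positions. So we can list, in polynomial time, nonempty *forbidden sets* of at most four letters such that a complete word is admissible iff it contains none of them.

> *Claim 2.* Formula (7) is true iff there is a set $W$ of words, closed under initial segments, that has exactly $2^{\lfloor i/2\rfloor}$ words of each length $i\le L$ and whose complete words are all admissible.

*Proof of Claim 2.* Let $f_i(x_1,\dots,x_i)$ be the truth value of what remains of (7) when its first $i$ variables are fixed. Suppose that (7) is true. For every assignment to the variables, take the complete word in which $\rho_i=f_i(x_1,\dots,x_{i-1},\cdot)$ and $s$ is the index of the first false clause, or $k+1$ if there is none. These words and their initial segments form a suitable $W$.

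Conversely, let $W$ be given, and let $W_i$ be the set of its words of length $i$. I show by backward induction, for $i=n,\dots,1$, that every word in $W_{2i}$ extends to a complete word in $W$ and satisfies $\rho_i(x_i)=f_i(x_1,\dots,x_i)$.

By requirement 4, a word in $W_{2n}$ has at most one admissible extension. Since $|W_{2n+1}|=|W_{2n}|$, each has exactly one extension in $W$. Requirements 3 and 4 then give the assertion for $i=n$.

Assume the assertion for $i$. Since $|W_{2i}|=2|W_{2i-1}|$, every word in $W_{2i-1}$ has both of its extensions in $W$. Its last letter must therefore be the function $f_i(x_1,\dots,x_{i-1},\cdot)$, which is determined by the preceding letters. So each word in $W_{2i-2}$ has at most one extension in $W_{2i-1}$. These two sets have equal size, so each has exactly one. It therefore extends to a complete word in $W$, which is admissible. If $i>1$, requirement 2 gives the assertion for $i-1$. If $i=1$, requirement 1 shows that (7) is true. This proves the claim.

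Next I encode these conditions in path weights. Number the letters $1,\dots,N$, and put

$$R=N^5+1,\qquad \mu(\ell)=\sum_{j=0}^4\ell^{\,j}R^j,\qquad B=2^{2N+1},\qquad U=B^{R^5}.$$

For a set $J$ of letters, let $\mu(J)=\sum_{\ell\in J}\mu(\ell)$. The digits of $\mu(J)$ in base $R$ are $|J|$ and the first four power sums of $J$. Hence $\mu(J)<R^5$. By Newton's identities, if $|J|\le4$ then no other set has the same value of $\mu$.

The *core* is the graph with quantities $z_0=y,z_1,\dots,z_L$ and one quantity $g_\ell$ for each letter. If $\ell$ belongs to position $i$, there are arrows

$$z_i\longrightarrow g_\ell\longrightarrow z_{i-1}$$

with coefficients $1$ and $1+B^{\mu(\ell)}$ respectively. All these quantities will be endogenous.

Paths from $z_i$ to $y$ correspond to words of length $i$. Paths from $g_\ell$ to $y$ correspond to words ending in $\ell$. In either case the path for a word $\alpha$ has weight

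$$\prod_{\ell\in\alpha}\big(1+B^{\mu(\ell)}\big)=\sum_{J\subseteq\alpha}B^{\mu(J)}.$$

A tree for $y$ in the core determines, through its paths from the $z_i$, a nonempty set $W$ of words closed under initial segments. Every such set arises from some tree.

Let $\tau_v$ be the total weight of the tree's paths from $v$. There are at most $4^N<B$ pairs $(\alpha,J)$, so the sum defining $\tau_v$ involves no carries in base $B$. It follows that $\tau_v<U$, and that

- digit $0$ of $\tau_{z_i}$ is $|W_i|$;
- for a forbidden set $J$, digit $\mu(J)$ of $\tau_{z_L}$ is the number of complete words in $W$ that contain $J$.

Since $B$ is a power of 2, the conditions of Claim 2 amount to prescribing certain binary digits of the $\tau_v$. For each core quantity $v\ne y$, let $e_v$ be the number that has the prescribed binary digits and zeros elsewhere. Let $D_v$ be the set of powers of 2 below $U$ that belong to the unprescribed positions. This set is nonempty, since digit 1 in base $B$ is never prescribed. Write $\Sigma D$ for the sum of a set $D$, and note that $e_v+\Sigma D_v<U$. We have established

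> *Claim 3.* Formula (7) is true iff the core has a tree such that, for every core quantity $v\ne y$, $\tau_v=e_v+\Sigma D'_v$ for some $D'_v\subseteq D_v$.

It remains to replace these conditions by a single equation. List the core quantities other than $y$ in causal order as $v_1,v_2,\dots$. Put $d=\log_2U$ and

$$H_{v_j}=2U(d+1)^j,\qquad t^*_v=|D_v|H_v+e_v+\Sigma D_v.$$

Since $|D_v|\le d$, we have

$$t^*_{v_i}<(d+1)H_{v_i}\le H_{v_j}\qquad\text{whenever } i<j. \tag{8}$$

For each of these $v$ and each $\delta\in D_v$, add two new mediators between $v$ and $y$. The arrow from $v$ to the *light* mediator has coefficient $H_v$. The arrow to the *heavy* mediator has coefficient $H_v+\delta$. Both arrows into $y$ have coefficient 1. Finally, give every quantity so far introduced its own exogenous cause, making the system convenient.

Put $t^*=1$ at $y$ and at all the new mediators, and let $E^*$ be the true equation for $y$ with transfers $t^*$. Its coefficients at exogenous quantities are these transfers, and its coefficients at the new mediators are zero. At a core quantity $v\ne y$,

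$$a_v=m_v-t^*_v\ge 2|D_v|H_v+\Sigma D_v-t^*_v=|D_v|H_v-e_v\ge0.$$

So all coefficients are nonnegative integers. Since $d$ is polynomial in $N$, the whole construction takes polynomial time.

> *Claim 4.* $E^*$ is a law iff the core has a tree as in Claim 3.

*Proof of Claim 4.* Given such a tree, add to it all the arrows from new mediators to $y$. For each $v$ and each $\delta\in D_v$, add also the two-step path from $v$ through the light mediator if $\delta\in D'_v$, and through the heavy one otherwise. The transfer at $v$ becomes

$$e_v+\Sigma D'_v+|D_v|H_v+\Sigma(D_v\setminus D'_v)=t^*_v.$$

By Lemmas 1 and 2, $E^*$ is a law.

Conversely, suppose that $E^*=E_P$. A path from $v_i$ that leaves the core at a later $v_j$ has weight at least $H_{v_j}$. All weights are positive, so by (8) no such path belongs to $P$. Thus the members of $P$ that start at a core quantity $v\neq y$ are core paths, of total weight $\tau_v$, and some number $\kappa$ of two-step paths through its own mediators. The core paths of $P$ form a tree in the core, so $\tau_v<U$. For some $D''_v\subseteq D_v$, therefore,

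$$\kappa H_v+\tau_v+\Sigma D''_v=|D_v|H_v+e_v+\Sigma D_v.$$

Both $\tau_v+\Sigma D''_v$ and $e_v+\Sigma D_v$ are nonnegative and less than $2U\le H_v$. Hence $\kappa=|D_v|$ and $\tau_v=e_v+\Sigma(D_v\setminus D''_v)$, as required.

By Claims 3 and 4, $E^*$ is a law iff (7) is true. Q.E.D.

## 5. Final Remark.

I take these results to count in favor of invariance and against unrestricted transitivity. The proof of Theorem 2(a) supplies a replacement for Cartwright's first theorem that holds in every system considered here: *an equation is invariant iff it is a law in every coarsening that retains the quantities it mentions.*

The axiom can be repaired as well. Start from the basic law for $y$ and pass once through the earlier endogenous quantities, from last to first. At each one, either substitute its basic law or leave it alone. When the turn of $v$ comes its coefficient is $m_v$, so the two options are $t_v=m_v$ and $t_v=0$. By Lemma 1 this procedure yields exactly the invariant equations, and by (5) they satisfy uniqueness. We can thus keep many correct equations for a single effect, with no restriction on the number of paths.

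All of this concerns linear systems without feedback. The lower bound in Theorem 3 also uses large coefficients, and the size of the coefficients can matter. In a convenient system whose nonzero coefficients all equal 1, a tree may contain any number of the $m_v$ paths available at $v$. The laws are then simply the true equations with nonnegative integer coefficients. I do not know how hard recognition is when the coefficients are integers bounded by a polynomial in the number of quantities.
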